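\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nseed}{n_{\mathrm{seed}}}
\newcommand{\tend}{\tau_{\mathrm{end}}}

\title{Uncertainty Sampling Can Be Exponentially Slower than\\ Stochastic Gradient Descent on Zero-One Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mussmann and Liang showed that each refit of uncertainty sampling is a preconditioned stochastic gradient step on a smoothed zero-one loss. Their analysis reaches an $\epsilon$-stationary point of that loss with $\exp(O(\epsilon^{-2}))$ labels, whereas plain stochastic gradient descent with the same query rule needs only $O(\epsilon^{-4})$. We prove that the exponential is unavoidable and determine its exponent. For linear classifiers, $\exp(O(\epsilon^{-3/2}))$ labels always suffice, and no exponent below $3/2$ is valid under their assumptions. More precisely, for a smoothed hinge loss whose curvature sets in like the $k$-th power, the worst-case label complexity is $\exp(\Theta(\epsilon^{-(k+2)/(k+1)}))$. A one-dimensional example shows that the error itself can stay high for exponentially long, also with the logistic loss.
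\end{abstract}

\section{Introduction}

Uncertainty sampling \citep{lewis} alternates between labeling a point near the decision boundary and retraining on every label collected so far. \citet{ml} identified what this loop optimizes. Although retraining minimizes a convex loss, the change in the parameters is a preconditioned stochastic gradient step on a smoothed zero-one loss, and the iterates approach stationary points of that loss. However, their proof only bounds the gradient norm after $n$ labels by $O((\log n)^{-1/2})$. Replacing each refit by one step of stochastic gradient descent (SGD) gives $O(n^{-1/4})$. Since a refit does much more work than a gradient step, one might suspect that this gap is an artifact of the proof. The later convergence rates of \citet{raj}, \citet{liu} and \citet{haimovich} concern the gradient-step algorithm and do not settle the matter.

In this paper, we show that the gap is real and measure it exactly. For linear classifiers we improve the rate to $O((\log n)^{-2/3})$. We then construct distributions, with bounded features in dimension $O(\log n)$, on which \emph{no iterate} does better. The exact exponent depends on how the loss leaves its linear piece, and our bounds match up to constant factors for a whole family of smoothed hinge losses.

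The cause is the memory of the refit. When the classifier moves, points labeled earlier enter the curved part of the loss and resist further motion. We arrange for this to happen repeatedly, so that the number of labels doubles each time while the smoothed zero-one loss barely changes. This failure differs from convergence to a bad local minimum: the algorithm is slow to reach any stationary point at all.

\section{Setup}

We use the setting of \citet{ml}. Examples $(x,y)$ with $y\in\{-1,1\}$ are drawn from a distribution $p^*$. The score is $S(x,\theta)=\theta\cdot\phi(x)+S_0(x)$, where $\|\phi(x)\|\le1$ and $S_0$ is a fixed offset. The \emph{linear model} is the case $S(x,\theta)=\theta\cdot x$. The training loss is $\ell((x,y),\theta)=\psi(yS(x,\theta))$, and $Z(\theta)$ is the misclassification rate of the sign of the score.

\paragraph{Uncertainty sampling.}
The algorithm has a label budget $n$, a seed size $\nseed$, a regularization parameter $\lambda>0$, an acceptance function $q:\R\to[0,1]$ and a scale $r>0$. It labels the first $\nseed$ points of an i.i.d.\ stream. With $t\ge\nseed$ labels in hand, it computes the minimizer $\theta_t$ of
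\begin{align}
L_t(\theta)=\sum_{i\le t}\ell((x_i,y_i),\theta)+\lambda\|\theta\|^2 .
\end{align}
It then reads the stream, accepting each $x$ with probability $q(S(x,\theta_t)/r)$, and labels the first accepted point. We write $a_r(\theta)=\E[q(S(x,\theta)/r)]$ for the acceptance probability.

\paragraph{Smoothed zero-one loss.}
Let $Q_\infty=\int q$ and $Q(s)=Q_\infty^{-1}\int_{-\infty}^s q$. The objective identified by \citet{ml} is
\begin{align}
Z_r(\theta)=\E[Q(-yS(x,\theta)/r)]\in[0,1].
\end{align}
We call $\theta$ \emph{$\epsilon$-stationary} if $\|\nabla Z_r(\theta)\|\le\epsilon$. The positive constants $c$ and $C$ may change from line to line and may depend on $\psi$, $q$ and $r$. They never depend on $n$, $\nseed$, $\lambda$, the dimension or the distribution.

\section{Theory}

Section~\ref{sec:baseline} recalls the gradient identity and the rate of SGD. Section~\ref{sec:upper} improves the upper bound for uncertainty sampling, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:exact} combines them. The two main proofs are in the Appendix.

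\subsection{Gradient Steps without Refitting}
\label{sec:baseline}

\begin{assumption}[Loss]
\label{a:loss}
The function $\psi$ is convex and twice differentiable, $|\psi'|$ and $\psi''$ are at most $M$, and $\psi''$ is $M$-Lipschitz. For some $m>0$, we have $\psi'(s)=\psi'(0)<0$ whenever $|s|\le m$.
\end{assumption}

\begin{assumption}[Acceptance]
\label{a:q}
The function $q$ is even, Lipschitz and not identically zero. It vanishes outside $(-M_q,M_q)$, and $r\le m/M_q$.
\end{assumption}

These are the assumptions of \citet{ml} with two small changes. We do not need $\psi'''$ to be continuous, and we take $q$ Lipschitz so that the smoothness of $Z_r$ is uniform over distributions. Indeed,
\[
\nabla Z_r(\theta)=-\frac{1}{Q_\infty r}\,\E[q(S(x,\theta)/r)\,y\,\phi(x)]
\]
is bounded by $C$ and is $C$-Lipschitz. Since $\psi'(yS)=\psi'(0)$ whenever $q(S/r)\neq0$, we recover their gradient identity:
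\begin{align}
\label{eq:key}
\E[q(S(x,\theta)/r)\,\nabla\ell((x,y),\theta)]=\eta\,\nabla Z_r(\theta),\qquad \eta=-\psi'(0)Q_\infty r>0 .
\end{align}
Our point of comparison is the following instance of the standard bound of \citet{ghadimi}.

\begin{proposition}[Rate of SGD]
\label{p:sgd}
Under Assumptions \ref{a:loss} and \ref{a:q}, replace each refit by the step $\theta\leftarrow\theta-n^{-1/2}\nabla\ell((x,y),\theta)$ on the accepted point. Then, from any starting point and with at most $n$ labels, $\E\min_t\|\nabla Z_r(\theta_t)\|\le Cn^{-1/4}$.
\end{proposition}
\begin{proof}
By \eqref{eq:key}, each stream point lowers $\E Z_r$ by at least $\eta n^{-1/2}\E\|\nabla Z_r\|^2-C/n$. Sum over the first $n$ stream points.
\end{proof}

\subsection{Upper Bound}
\label{sec:upper}

A refit replaces the step size by the inverse Hessian of $L_t$. \citet{ml} bound this Hessian by $O(t)$. But a point has no curvature at the moment it is queried. It acquires curvature only if the parameters move, and motion uses up some of the bounded quantity $Z_r$. To exploit this, define
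\[
b(s)=\psi'(s)-\psi'(0).
\]

\begin{definition}[Admissible Exponent]
An exponent $p\in(1,3/2]$ is \emph{admissible} if $\psi''(s)\le C|b(s)|^{2-p}$ for all $s$.
\end{definition}

\begin{proposition}
Under Assumption \ref{a:loss}, $p=3/2$ is admissible.
\end{proposition}
\begin{proof}
Let $s>0$. Since $\psi''(0)=0$, we have $\psi''(s)/M\le s$. Integrating $\psi''(s-v)\ge\psi''(s)-Mv$ over $0\le v\le\psi''(s)/M$ gives $b(s)\ge\psi''(s)^2/(2M)$. The case $s<0$ is symmetric.
\end{proof}

Let $\vartheta_s$ be the parameters held after $s$ points of the stream have been read, whether or not they were labeled. For $\nseed\le s\le n$, this is one of the iterates $\theta_t$ with $t\le n$.

\begin{theorem}[Upper Bound]
\label{t:upper}
Suppose Assumptions \ref{a:loss} and \ref{a:q} hold, fix an admissible $p$, and let $n^{2/3}\le\lambda\le\nseed<n$. Draw $\tilde s\in[\nseed,n)$ independently of the run, with $\mathbb P(\tilde s=s)\propto1/s$. Then
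\begin{align}
\E\|\nabla Z_r(\vartheta_{\tilde s})\|^p\le\frac{C}{\log(n/\nseed)} .
\end{align}
\end{theorem}

The argument of \citet{ml} gives a bound of this form with $p=2$, assuming that the iterates stay bounded and that $a_r$ stays positive. Theorem~\ref{t:upper} needs neither assumption.

\subsection{Lower Bound}
\label{sec:lower}

\begin{definition}[Smoothed Hinge]
A loss $\psi$ satisfying Assumption \ref{a:loss} is a \emph{smoothed hinge} if $\psi'(s)=-1$ for $s\le1/2$, $\psi'(s)>-1$ for $s>1/2$, and $\psi'(s)\to0$ as $s\to\infty$. It has \emph{order} $k\ge1$ if $\psi''(1/2+v)=\Theta(v^k)$ as $v\downarrow0$.
\end{definition}

For a smoothed hinge, define $u_n>0$ and $\epsilon_n$ by
\begin{align}
\label{eq:un}
u_n\,b(1/2+u_n)=\frac1{\log n},\qquad \epsilon_n=\frac1{u_n\log n}.
\end{align}
Then $u_n\to0$, so $\epsilon_n\ge1/\log n$ for large $n$. If $\psi$ has order $k$, then $\epsilon_n=\Theta((\log n)^{-(k+1)/(k+2)})$.

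\begin{theorem}[Lower Bound]
\label{t:lower}
Let $\psi$ be any smoothed hinge, let $q(s)=(1-|s|)_+$, and fix $0<r\le1/4$. For all sufficiently large $n$, all $\lambda\ge(\log n)^4$ and all $\nseed\le\min(n,\lambda^{3/2})$, there is a distribution with $\|x\|\le1$ in dimension $O(\log n)$ for which the following holds in the linear model. With probability at least $1-1/n$,
\begin{align}
\|\nabla Z_r(\theta_t)\|\ge c\,\epsilon_n\qquad\text{for every }t\in[\nseed,n],
\end{align}
and every iterate satisfies $\|\theta_t\|_\infty\le3$ and $a_r(\theta_t)\ge1/4$.
\end{theorem}

If $\lambda\ge n^{2/3}$, as in \citet{ml}, then every seed size is covered. The last clause shows that the delay comes neither from diverging parameters nor from running out of points to query.

Here is the intuition. Suppose that a constant fraction of the $t$ labeled points have been pushed a distance $u$ into the curved part of $\psi$. They form a wall that resists with a force of order $t\,b(1/2+u)$. The wall can therefore absorb $t$ gradient steps of size $\epsilon=b(1/2+u)$, during which $Z_r$ falls by only about $\epsilon u$. We use five coordinates that take turns pressing against such walls. While a coordinate rests, the algorithm itself queries the points that reinforce its wall for the next turn. Each turn doubles $t$, and since $Z_r\in[0,1]$ there is room for about $1/(\epsilon u)$ turns. This is the balance in \eqref{eq:un}.

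\subsection{The Exact Rate}
\label{sec:exact}

\begin{corollary}[Worst-Case Rate]
\label{c:exact}
Let $\psi$ be a smoothed hinge of order $k\ge1$, let $q$ and $r$ be as in Theorem \ref{t:lower}, and take $\lambda=\nseed=\lceil n^{2/3}\rceil$. In the linear model, with the supremum over all distributions on unit balls of any dimension,
\begin{align}
\sup_{p^*}\ \E\min_{t\le n}\|\nabla Z_r(\theta_t)\|=\Theta\Big((\log n)^{-\frac{k+1}{k+2}}\Big).
\end{align}
No other choice of $\lambda$ and $\nseed$ in the range of Theorem \ref{t:lower} gives a smaller order.
\end{corollary}
\begin{proof}
Just above $1/2$ we have $b(1/2+v)=\Theta(v^{k+1})$, so $\psi''\le Cb^{k/(k+1)}$. Further to the right, $b$ is bounded below and the same inequality holds. Hence $p=(k+2)/(k+1)$ is admissible. Now apply Theorems \ref{t:upper} and \ref{t:lower}.
\end{proof}

Thus the worst-case number of labels needed for an $\epsilon$-stationary point is $\exp(\Theta(\epsilon^{-(k+2)/(k+1)}))$. For a piecewise cubic hinge ($k=1$) it is $\exp(\Theta(\epsilon^{-3/2}))$. Every order $k>1$ is attained by a loss with three continuous bounded derivatives, so $3/2$ is also the smallest exponent valid for all the losses allowed by \citet{ml}. On the same distributions, SGD needs $O(\epsilon^{-4})$ labels.

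\section{A One-Dimensional Example}
\label{sec:example}

The distributions in Theorem \ref{t:lower} are engineered to attain the exact exponent. An exponential delay already appears in a much simpler problem, where it affects the error itself.

Let $x$ be uniform on $[0,D]$, and let $y$ be the sign of $x-0.9D$, flipped with probability $1/4$. We learn a threshold with the fixed-slope score $S(x,\theta)=x-\theta$. On $[0,D]$ the error is $Z(\theta)=1/4+|\theta-0.9D|/(2D)$, which has a single local minimum. Let $\psi$ be convex and differentiable, with $\psi'(-\infty)=-1$ and $\psi'(\infty)=0$. This includes the logistic loss.

\begin{proposition}[Noisy Threshold]
\label{p:threshold}
Let $q$ vanish outside $(-M_q,M_q)$, and let $r>0$, $\lambda>0$ and $\nseed\ge100$ be arbitrary. If $D\ge C$, then with probability at least $1-2e^{-c\nseed}$, every iterate with $t\le\nseed e^{cD}$ has $Z(\theta_t)\ge\min Z+1/20$.
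\end{proposition}
\begin{proof}
A point contributes $-y\psi'(y(x-\theta))\in[-1,1]$ to $L_t'(\theta)$. At $\theta=0.75D$, the mean of this contribution tends to
\[
\mathbb P(y=1,\,x<\theta)-\mathbb P(y=-1,\,x>\theta)=0.1875-0.1375=0.05
\]
as $D\to\infty$. By Hoeffding's inequality and convexity, with probability at least $1-e^{-c\nseed}$ the seed contributes at least $0.03\nseed$ at every $\theta\ge0.75D$.

Each later label is positive with conditional probability at least $1/4$. If $X_j$ counts the positives among the first $j$ of them, then $\exp(0.4(j/5-X_j))$ is a supermartingale by Hoeffding's lemma. So with probability at least $1-e^{-c\nseed}$, we have $X_j\ge j/5-0.01\nseed$ for all $j$. Assume both events.

Choose $B>0$ with $\psi'(-B)\le-0.99$ and $\psi'(B)\ge-0.01$. Suppose all iterates up to time $t=\nseed+j$ are at most some $\theta\ge0.75D$, and put $\theta'=\theta+rM_q+B$. The first $j$ queried points lie at least $B$ to the left of $\theta'$, so they contribute at least $X_j-0.01j$ there. Hence $L_t'(\theta')\ge0.02\nseed+0.19j\ge0.02t$. Each further point lowers this derivative by at most $1$, so all iterates up to time $\lfloor1.02t\rfloor\ge1.01t$ are at most $\theta'$. By induction,
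\[
\theta_t\le0.75D+(rM_q+B)\lceil\log_{1.01}(t/\nseed)\rceil ,
\]
which is at most $0.8D$ for $t\le\nseed e^{cD}$.
\end{proof}

In contrast, for even $q$, an SGD step of constant size moves the threshold toward the optimum by a constant in expectation, as long as the query band lies inside $[0,0.9D]$.

\section{Related Work and Discussion}

The closest work is \citet{ml}. The identity \eqref{eq:key}, the one-step expansion of the refit and the use of a random iterate are theirs. \citet{guillory} and \citet{liu} view selective gradient steps as optimization of a modified loss, and \citet{raj}, \citet{liu} and \citet{haimovich} prove polynomial rates for such steps under separability or convexity. Our results show that rates for gradient steps cannot in general be transferred to the retrained algorithm. \citet{cui} analyze retraining in a high-dimensional limit, a different regime from ours.

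Known negative results for uncertainty sampling concern convergence to a poor classifier \citep{dasgupta} or performance relative to passive learning in high dimension \citep{tifrea}. We are not aware of an earlier published lower bound on the number of labels needed to reach a stationary point of $Z_r$.

The idea that accumulated history forces geometrically growing phases comes from the study of fictitious play, and our cyclic schedule was suggested by the example of \citet{jordan}. \citet{panageas} prove an exponential lower bound for fictitious play in potential games. \citet{ana} extend it to follow-the-regularized-leader and give an $\exp(O(\epsilon^{-2}))$ upper bound for lazy alternating dynamics; \citet{anb} show that it can fail to converge in constrained optimization. There the history accumulates against the boundary of a given constraint set. Our problem is unconstrained, so the walls must be built from the algorithm's own queries, and their softness determines the exponent. We also borrow the use of a chain of coordinates that activate one another from \citet{carmon}, and the Fourier construction of ridge mixtures from \citet{barron}.

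Theorem \ref{t:lower} is a worst-case statement: the distribution depends on $n$ and on $\nseed/\lambda$. It uses one particular acceptance function, and it keeps $r$ fixed, as does the convergence theorem of \citet{ml}. We do not know whether the exponent is the same for every $q$. Proposition \ref{p:threshold} covers every $q$ of bounded support and the logistic loss, but it uses a fixed slope.

In summary, uncertainty sampling shares its expected gradient with SGD but not its speed. Replacing each old loss by its linearization at query time would turn the refit into SGD, so the entire exponential cost comes from re-evaluating old points at the new parameters.

\newpage
\section{Appendix}

Section \ref{app:upper} proves Theorem \ref{t:upper}, and Section \ref{app:lower} proves Theorem \ref{t:lower}. The two proofs are independent.

\subsection{Upper Bound}
\label{app:upper}

Time $s$ counts stream points, and $\E_s$ is the expectation given the history up to time $s$. Sums over $i$ run over the at most $s$ points labeled by then, and sums over $s$ run over $[\nseed,n)$. Write $\phi_i=\phi(x_i)$ and $m_i=y_iS(x_i,\vartheta_s)$, and put
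\[
g_s=\nabla Z_r(\vartheta_s),\quad H_s=2\lambda I+\sum_i\psi''(m_i)\phi_i\phi_i^\top,\quad D_s=g_s^\top H_s^{-1}g_s,\quad \Delta_s=\vartheta_{s+1}-\vartheta_s .
\]
The first lemma is the argument of \citet{ml}, in stream time. The second shows that the labeled points rarely have much curvature.

\begin{lemma}
\label{l:step}
We have $\|\Delta_s\|^2\le C/n$, $\ \|\E_s\Delta_s+\eta H_s^{-1}g_s\|\le C/n$, and $\sum_s\E D_s\le C$.
\end{lemma}
\begin{proof}
Let $\xi$ be the gradient at $\vartheta_s$ of the loss of the next stream point if that point is accepted, and $0$ otherwise. By \eqref{eq:key}, $\E_s\xi=\eta g_s$. Strong convexity gives $\|\Delta_s\|\le M/(2\lambda)$, which proves the first claim.

An accepted point has zero Hessian at $\vartheta_s$. Expanding the optimality condition for $\vartheta_{s+1}$ therefore gives $\|\xi+H_s\Delta_s\|\le Cn\|\Delta_s\|^2$. Thus $\|\Delta_s+H_s^{-1}\xi\|\le Cn/\lambda^3\le C/n$, which proves the second claim. Finally, since $\nabla Z_r$ is bounded and Lipschitz, $\E_sZ_r(\vartheta_{s+1})\le Z_r(\vartheta_s)-\eta D_s+C/n$. Sum over $s$.
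\end{proof}

\begin{lemma}
\label{l:curv}
Let $G=|b|^p$ and $W_s=\sum_iG(m_i)$. Then $\sum_s\E W_s/s^2\le C$.
\end{lemma}
\begin{proof}
The function $\operatorname{sign}(b)|b|^{p-1}$ is bounded and continuous. Outside the interval where $b=0$, its derivative is $(p-1)|b|^{p-2}\psi''\le C$. Hence $G'=p\operatorname{sign}(b)|b|^{p-1}\psi''$ is bounded and Lipschitz. Admissibility also gives
\begin{align}
\label{eq:G}
(G')^2\le C|b|^{2p-2}|b|^{2-p}\psi''=CG\psi'' .
\end{align}
A newly accepted point has $G=G'=0$ at $\vartheta_s$. By Taylor's theorem and Lemma \ref{l:step},
\[
\E_sW_{s+1}\le W_s+\eta\sum_i|G'(m_i)|\,|\phi_i^\top H_s^{-1}g_s|+\frac{Cs}{n}.
\]
By \eqref{eq:G} and Cauchy--Schwarz, the middle term is at most
\[
C\sqrt{W_s}\Big(\sum_i\psi''(m_i)(\phi_i^\top H_s^{-1}g_s)^2\Big)^{1/2}\le C\sqrt{W_sD_s}\le\frac{W_s}{2s}+CsD_s .
\]
With $\omega_s=\E W_s/s$, this yields
\[
\omega_{s+1}\le\omega_s-\frac{\omega_s}{2(s+1)}+C\Big(\E D_s+\frac1n\Big).
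\]
Sum over $s$, using $\omega_{\nseed}\le C$ and Lemma \ref{l:step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $\Lambda_s=\|H_s\|/s$ and $p'=p/(2-p)>1$. By Jensen's inequality, $\lambda\le s$ and admissibility,
\[
\Lambda_s^{p'}\le C\Big(\frac\lambda s\Big)^{p'}+\frac Cs\sum_i\psi''(m_i)^{p'}\le C\,\frac{\lambda+W_s}{s}.
\]
Also $\|g_s\|^2\le\Lambda_s\cdot sD_s$, so Young's inequality gives $\|g_s\|^p\le sD_s+\Lambda_s^{p'}$. By the two lemmas and $\lambda\le\nseed$,
\[
\sum_s\frac{\E\|g_s\|^p}{s}\le\sum_s\E D_s+C\sum_s\frac{\lambda+\E W_s}{s^2}\le C .
\]
Divide by $\sum_s1/s\ge\log(n/\nseed)$.
\end{proof}

\subsection{Lower Bound}
\label{app:lower}

We define a potential $V$ and show that a deterministic model of the algorithm never finds a small gradient of $V$ (Lemma \ref{l:run}). We then realize a multiple of $V$ as a smoothed zero-one loss (Lemma \ref{l:synth}). Finally, we check that the actual algorithm follows the model with high probability.

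\subsubsection{The Potential}

The variables are five \emph{pistons} $w_j$, indexed modulo $5$, and \emph{clock} coordinates $z_1,\dots,z_N$, where $N$ is even. There is also a small parameter $u>0$. Fix smooth functions on $\R$ as follows.
\begin{itemize}
\item $h$ is nondecreasing, equals $0$ on $(-\infty,0.6]$ and equals $1$ on $[0.61,\infty)$.
\item $\beta\ge0$ vanishes outside $[0.2,0.5]$, and $\beta'\ge2$ on $[0.25,0.3]$.
\item $\gamma$ is nonincreasing, equals $3$ on $(-\infty,1/3]$ and equals $-1$ on $[2/3,\infty)$.
\item $\Phi(-2)=0$ and $0\le\Phi'\le1$, with $\Phi'=1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$. Thus $0\le\Phi\le4$.
\end{itemize}
Choose $0<\alpha\le0.01$ with $7\alpha\|h'\|_\infty\le0.01$ and $4\alpha\|\gamma'\|_\infty\le1/2$, and put $\rho=\min(\alpha/200,r/4)$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2\rho]$ and to $1$ on $[3\rho,\infty)$.

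The clock executes $N$ \emph{steps}, grouped into \emph{rounds} of two. In round $i$, step $2i-1$ raises piston $i+1$ and step $2i$ lowers piston $i-1$. The one exception is that step $1$ lowers piston $2$. Let $j(l)$ be the piston of step $l$. Starting from $T^0=0\in\R^5$, obtain the target vector $T^l$ from $T^{l-1}$ by setting coordinate $j(l)$ to $2$ for a raising step and to $0$ for a lowering step. Put $\chi_l(w)=\chi(1-w_{j(l)})$ in the first case and $\chi_l(w)=\chi(w_{j(l)})$ in the second. With the convention $h(z_0)=1$, define
\begin{align*}
T(z)&=\sum_{l=1}^Nh(z_{l-1})(T^l-T^{l-1}),\\
V(w,z)&=\sum_{l=1}^N\Big[\frac{z_l^2}2-z_lh(z_{l-1})+\beta(z_l)\chi_l(w)\Big]+\alpha\Big[\frac{\|w\|^2}2-w\cdot T(z)\Big]-\alpha^2\sum_j\gamma(w_{j+2})\,\Phi\Big(\frac{w_j-1}u\Big).
\end{align*}
Informally, $z_{l-1}$ starts step $l$, and the bump $\beta$ holds $z_l$ back until the piston has arrived. The last sum acts strongly on a piston near $1$, in a direction set by piston $j+2$.

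We call $-\partial V$ the \emph{force} on a coordinate. The forces are
\begin{align}
-\partial_{z_l}V&=h(z_{l-1})-z_l-\beta'(z_l)\chi_l(w)+h'(z_l)\big[z_{l+1}+\alpha w\cdot(T^{l+1}-T^l)\big],\label{eq:fz}\\
-\partial_{w_j}V&=\alpha(T_j(z)-w_j)-\sum_l\beta(z_l)\partial_j\chi_l(w)+\alpha^2\gamma'(w_j)\Phi\Big(\frac{w_{j-2}-1}u\Big)\notag\\
&\qquad+\frac{\alpha^2}u\gamma(w_{j+2})\Phi'\Big(\frac{w_j-1}u\Big),\label{eq:fw}
\end{align}
where the last term of \eqref{eq:fz} is absent for $l=N$.

\subsubsection{Deterministic Dynamics}

In the model below, $P_j$ is the accumulated force on piston $j$, and $K_j$ is the strength of its wall. Write $b_u=b((1+u)/2)$.

\begin{definition}[Run]
\label{d:run}
A \emph{$(\sigma,A)$-run} consists of right-continuous step functions $w$, $z$, $K$ on $[0,\tend]$, with $\|w\|_\infty\le3$ and each $K_j$ nonnegative and nondecreasing. With $P_j=w_j+K_j\,b(w_j/2)$, we require the following.
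\begin{enumerate}
\item[(R1)] $|w_j(0)|\le\sigma$ and $|z_l(0)-0.1|\le\sigma$ for all $j$ and $l$.
\item[(R2)] Over every time interval $I$, the increment of $z_l$ is within $\sigma(1+|I|)$ of the integral of the force on $z_l$. The same holds for the increment of $P_j$ and the force on $w_j$.
\item[(R3)] If $|I|\ge0.1$ and $|w_j|\le4\rho$ on $I$, then $K_j$ increases by at least $A|I|/(ub_u)$ over $I$.
\end{enumerate}
\end{definition}

Note that $P_j\ge w_j$, with equality when $w_j\le1$.

\begin{lemma}
\label{l:run}
There are constants $\sigma,u_0,A,c>0$ such that if $u\le u_0$, $N\ge u^{-2}$ and $\tend\le2^{N/2-7}$, then at every time of every $(\sigma,A)$-run,
\[
\|\nabla V(w,z)\|\ge c/u,\qquad -\rho<w_j<2.2,\qquad -\alpha<z_l<1.2 .
\]
\end{lemma}

\begin{proof}
We take $\sigma$ and $u_0<\rho/2$ sufficiently small. The constants $c,C,C_1,C_2$ below do not depend on $\sigma$, $u$, $A$ or $N$.

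We repeatedly use a \emph{barrier principle}. Let $a<a'$ be constants, and suppose that during some period the force on a coordinate is at most $-c$ whenever the coordinate lies in $[a,a']$. Then the coordinate cannot cross $[a,a']$ upward during that period. Indeed, apply (R2) from just before it last leaves $(-\infty,a]$ until it first reaches $[a',\infty)$, and take $\sigma<\min(c,a'-a)$. For a piston this works because $P_j$ increases at least as much as $w_j$. The corresponding statement for downward crossings holds for clock coordinates, and for pistons when $a'\le1$.

\emph{1. The clock advances in order.}
The force on $z_l$ is at least $-z_l$ when $z_l<0$, and at most $1-z_l$ when $z_l>1$. So $-\alpha<z_l<1.2$. The last term of \eqref{eq:fz} is then at least $-7\alpha\|h'\|_\infty\ge-0.01$, and it vanishes unless $z_l\in[0.6,0.61]$.

Let $\tau_0=0$, and let $\tau_l$ be the first time that $z_l\ge0.6$ (infinite if there is none). We claim that
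\begin{align}
\label{eq:clock}
z_l<0.2\text{ up to time }\tau_{l-1}+0.08,\qquad z_l>0.5\text{ from }\tau_l\text{ on},\qquad z_l>0.61\text{ from }\tau_l+0.07\text{ on}.
\end{align}
Before $\tau_{l-1}$, the force on $z_l$ below $0.2$ is $-z_l$, so $z_l$ stays below $0.11$. Afterwards the force below $0.2$ is at most $1.01$, so reaching $0.2$ takes longer than $0.08$. In particular $\tau_l\ge\tau_{l-1}+0.08$, and by induction $h(z_{l-1})=1$ from $\tau_l$ on. From then on the force on $z_l$ is at least $0.37$ on $[0.5,0.62]$. Hence $z_l$ stays above $0.5$, reaches $0.62$ within time $0.07$, and then stays above $0.61$. This proves \eqref{eq:clock}.

We now consider only times up to $\min(\tau_N,\tend)$; we will see that $\tau_N$ is never reached. Identify step $l$ with the interval $[\tau_{l-1},\tau_l)$. During step $l$, the target $T(z)$ is a convex combination of $T^{l-1}$ and $T^l$, and it equals $T^l$ from $\tau_{l-1}+0.07$ on. The only bump that can be nonzero is $\beta(z_l)$, and only after $\tau_{l-1}+0.08$.

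\emph{2. The pistons follow the clock.}
Since $T_j(z)\in[0,2]$, the force on $w_j$ is at least $-\alpha w_j$ when $w_j<0$, and at most $\alpha(2-w_j)$ when $w_j>2$. So $-\rho<w_j<2.2$.

Call piston $j$ \emph{up} if $w_j>1-4\rho$ and \emph{down} if $w_j<4\rho$. In \eqref{eq:fw}, the second term is nonnegative when $T_j(z)=2$ and nonpositive when $T_j(z)=0$. The third term lies in $[-\alpha/2,0]$ and vanishes for $w_j\ge2/3$. Hence the force $f_j$ on $w_j$ satisfies:
\begin{enumerate}
\item[(F1)] If $T_j(z)=2$, then $f_j\ge\alpha/2$ for $w_j\le1-2u$. If also piston $j+2$ is down, then $f_j\ge\alpha/2$ for $w_j\le1+u$, and $f_j\ge3\alpha^2/u$ for $|w_j-1|\le u$.
\item[(F2)] If $T_j(z)=0$, then $f_j\le-\alpha w_j$ for $w_j\le1-2u$. If also piston $j+2$ is up, then $f_j\le-\alpha w_j$ for all $w_j$, and $f_j\le-\alpha^2/u$ for $|w_j-1|\le u$.
\item[(F3)] At all times, $-\alpha^2/u-C\le f_j\le C/u$.
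\end{enumerate}
While $\chi_l(w)=1$, the force on $z_l$ is at most $-1$ on $[0.25,0.3]$. So if step $l$ is completed, then $\chi_l(w)<1$ at some time of that step at which $T(z)=T^l$. At that time $w_{j(l)}>1-3\rho$ for a raising step, and $w_{j(l)}<3\rho$ for a lowering step. By (F1), (F2) and the barrier principle, the piston then stays up (respectively down) until the next step that sends it the other way begins. In the same way, each piston is down until it is first raised.

In a raising step, (F1) brings the piston to $1-\rho$ within time $C$ and then keeps it above $1-2\rho$. Then $\chi_l=0$, and the force on $z_l$ is at least $0.4$ until the step ends. So a raising step lasts at most $C$. Similarly, by (F2), a lowering step ends within time $C$ of any moment at which $T(z)=T^l$ and its piston is down. The pistons lowered in rounds $1$, $2$ and $3$ are already down, so these rounds last at most $C$.

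\emph{3. The rounds double in length.}
Let $R_i=\min(\tau_{2i},\tend)$ and $d_i=R_i-R_{i-1}$. A completed round has $d_i\ge0.16$. For $i\ge3$, piston $i$ is down throughout round $i-2$, is raised in round $i-1$, and is lowered in round $i+1$. Piston $i+2$ is down throughout rounds $i-1$ and $i$, and is up during the second step of round $i+1$. We prove the following by induction on $i\ge3$, for those rounds that the run reaches.
\begin{enumerate}
\item[(a)] $w_i\le1+u$ during rounds $i-1$, $i$ and $i+1$.
\item[(b)] $P_i>1$ and $f_i\ge3\alpha^2/u$ throughout round $i$.
\item[(c)] $R_{i+1}\le C_1R_i$. If round $i+1$ is completed, then $d_{i+1}\ge2d_i$.
\end{enumerate}

For (a), let $\tau^*=\tau_{2i+1}+0.07$. Every time of the run up to $\tau^*$ is at most $R_i+C$, so (F3) gives $P_i\le CR_i/u$ up to then. For the rest of round $i+1$, (F2) gives $f_i\le-\alpha$ whenever $P_i\ge1$. Therefore
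\begin{align}
\label{eq:mom}
P_i\le CR_i/u\quad\text{up to the end of round }i+1,
\end{align}
with $C$ independent of $C_1$. The earlier cases of (c) and the bounds on the first three rounds give $R_i\le CR_{i-2}$ and $R_{i-2}\le Cd_{i-2}$. So $P_i\le C_2d_{i-2}/u$. On the other hand, (R3) applied to round $i-2$ shows that $w_i>1+u$ would imply $P_i\ge K_ib_u\ge Ad_{i-2}/u$. Choosing $A>C_2$ proves (a).

For (b), piston $i$ is up at time $\tau_{2i-3}$. By (a) and (F1), $f_i\ge\alpha/2$ from then until the end of round $i$. That round begins at least $0.08$ later, so throughout it
\[
P_i\ge1-4\rho+0.08(\alpha/2-\sigma)-\sigma>1,
\]
because $4\rho\le0.02\alpha$. Thus $1<w_i\le1+u$, and (F1) proves (b).

For (c), after $\tau^*$ we have $f_i\le-\alpha^2/u$ whenever $P_i\ge1$, by (a) and (F2). By \eqref{eq:mom}, $P_i$ falls below $1$ within time $CR_i$. Since $f_i\le-\alpha\rho$ whenever $P_i\ge\rho$, the piston is down after a further time $C$, and the step ends within another $C$. This defines $C_1$ independently of $i$ and $A$. If round $i+1$ is completed, then $P_i(R_{i+1})<4\rho$, whereas (b) gives $P_i(R_i)\ge1-\sigma+(3\alpha^2/u-\sigma)d_i$. By (F3),
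\[
(\alpha^2/u+C)\,d_{i+1}\ge(3\alpha^2/u-\sigma)\,d_i ,
\]
so $d_{i+1}\ge2d_i$ when $u_0$ is small.

\emph{4. The gradient is always large.}
If $\tau_N\le\tend$, then (c) gives $d_{N/2}\ge0.16\cdot2^{N/2-3}>\tend$, a contradiction. So every time belongs to some round. From round $3$ on, (b) gives $\|\nabla V\|\ge3\alpha^2/u$. In rounds $1$ and $2$, the time $\tau$ is at most $C$, and the force on each $z_l$ with $l\ge6$ is exactly $-z_l$. By (R1), (R2) and Gr\"onwall's inequality, $z_l\ge0.1e^{-\tau}-C\sigma\ge c$. Hence $\|\nabla V\|\ge c\sqrt{N-5}\ge c/u$.
\end{proof}

\subsubsection{Realizing a Potential}

Write $\theta=(\theta^0,\xi)$, where the extra coordinate $\theta^0$, with basis vector $e_0$, will stay near $1$ after an initial phase. For a finite signed measure $\nu$ with total variation $|\nu|$, define
\[
F_\nu(\theta)=\int q(\theta\cdot v)\,v\,d\nu(v).
\]
Call a vector $v=(v^0,\bar v)$ \emph{short} if $|v^0|\le1.55$ and $\|\bar v\|_1\le1/12$. A short vector has $\|v\|\le2$, and $|\theta\cdot v|\le2$ whenever $|\theta^0|\le1.1$ and $\|\xi\|_\infty\le3$.

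\begin{lemma}
\label{l:synth}
Let $U(\xi)=\int e^{\mathrm i\omega\cdot\xi}\hat U(\omega)\,d\omega$ be real, smooth and compactly supported. There is a signed measure $\nu$ on short vectors such that $F_\nu(1,\xi)=(0,-\nabla U(\xi))$ for $\|\xi\|_\infty\le3$, and
\[
\int v\,d\nu=0,\qquad |\nu|\le C\int(1+\|\omega\|_1)^3|\hat U(\omega)|\,d\omega .
\]
\end{lemma}
\begin{proof}
Let $\theta=(1,\xi)$, $\|a\|_1=1/24$ and $|s|\le1/4$, so that $|a\cdot\xi|\le1/8$. The short vectors $v=(-1-s,a)$ and $v'=(-1-2s,2a)$ satisfy $q(\theta\cdot v)=(a\cdot\xi-s)_+$ and $q(\theta\cdot v')=2(a\cdot\xi-s)_+$. Therefore
\[
\tfrac12(1+s)\,q(\theta\cdot v')\,v'-(1+2s)\,q(\theta\cdot v)\,v=(a\cdot\xi-s)_+\,(0,a).
\]
Given $f\in C^2(\R)$, let $\tilde f$ be its product with a fixed smooth cutoff that equals $1$ on $[-1/8,1/8]$ and is supported in $(-1/4,1/4)$. Then $f(a\cdot\xi)=\int\tilde f''(s)(a\cdot\xi-s)_+\,ds$. So the field $f(a\cdot\xi)(0,a)$ is realized by a measure of total variation at most $C\|f\|_{C^2}$. Now integrate these measures over $\omega$, using
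\[
-\nabla U(\xi)=\int f_\omega(a_\omega\cdot\xi)\,a_\omega\,d\omega,\qquad a_\omega=\frac{\omega}{24\|\omega\|_1},\qquad f_\omega(t)=-24\|\omega\|_1\operatorname{Re}\big(\mathrm i\hat U(\omega)e^{24\mathrm i\|\omega\|_1t}\big).
\]
This gives every property except the zero mean. If the mean is $v_*\ne0$, add $24\|v_*\|_1(\delta_{1.5e_0+a'}-\delta_{1.5e_0})$, where $a'=-v_*/(24\|v_*\|_1)$. Both atoms are short and have $\theta\cdot v>1$, so they do not change $F_\nu(1,\xi)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{t:lower}}

Fix $\sigma$, $u_0$ and $A$ from Lemma \ref{l:run}. We choose a small constant $\kappa>0$, on which the constants $c$ and $C$ do not depend until the last line, and then let $n$ be large. Put
\[
N=2\lceil\log_2n\rceil+14,\qquad u=2u_n,\qquad \zeta=\sqrt{(\log n)/\lambda}.
\]
Then $ub_u=2/\log n$ and $\zeta N\to0$. Since $b(1/2+v)\le Mv^2/2$, \eqref{eq:un} gives $u^{-3}\le CN$. In particular $u\le u_0$ and $N\ge u^{-2}$ for large $n$. The parameter is $\theta=(\theta^0,\xi)\in\R^{N+6}$, with $\xi=(w,z_1-0.1,\dots,z_N-0.1)$, and $e_1,\dots,e_5$ are the piston directions.

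\emph{1. The distribution.}
The potential $V$ is a sum of $O(N)$ terms from a fixed finite list, each in at most two variables, and of five terms that depend on $u$. Multiply each term by a fixed smooth cutoff in each of its variables, equal to $1$ on $[-4,4]$, and apply Lemma \ref{l:synth} in those variables. Each fixed term has total variation at most $C$.

For the other five, let $f$ be the cut-off version of $\Phi((w_j-1)/u)$. Then $\|f\|_1+\|f'\|_1\le C$ and $\|f^{(5)}\|_1\le Cu^{-4}$, so $|\hat f(\omega)|\le C\min(1,|\omega|^{-1},u^{-4}|\omega|^{-5})$. Each of these terms therefore has total variation at most $Cu^{-3}\le CN$. Adding all the measures and multiplying by $\kappa/N$ gives a mean-zero measure $\nu$ on short vectors with $|\nu|\le C\kappa$. For $\|\xi\|_\infty\le3$, since $q$ is Lipschitz,
\begin{align}
\label{eq:nu}
F_\nu(1,\xi)=-\frac\kappa N\,(0,\nabla V),\qquad \|F_\nu(\theta^0,\xi)-F_\nu(1,\xi)\|\le C\kappa|\theta^0-1| .
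\end{align}

To hold $\theta^0$ in place, put $\theta_*=\min(1,r\nseed/(200\lambda))$ and $\mu=\min(1,200\lambda/(r\nseed))$, and let
\[
\nu_0=\tfrac1{100}\big(6\,\delta_{e_0/2}-8\,\delta_{e_0/4}-\tfrac23(1-\mu)\,\delta_{3e_0/2}\big).
\]
This measure has mean $\mu e_0/100$ and total variation at most $0.15$. Define the box
\[
\mathcal B=\{\theta:\ \theta_*-0.1\le\theta^0\le1.1,\ \|\xi\|_\infty\le3,\ w_j\ge-1\text{ for all }j\}.
\]
On $\mathcal B$ we have $F_{\nu_0}(\theta)=(1-|\theta^0|)e_0/100$. The third atom does not contribute, because $\mu<1$ implies $\theta_*=1$.

We now define the law of a random vector $v$. Start from $\nu+\nu_0$, and replace each negative mass at $v$ by the same positive mass at $-v$. Since $q$ is even, this changes neither the field nor the mean. Add mass $1/25$ at each of the ten \emph{wall points} $\pm e_j/(2r)$, which cancel in both the field and the mean. Put the remaining mass, which is at least $1/4$ for small $\kappa$, at $0$. Finally, let $y$ be an independent uniform sign and let $x=ryv$. Then $\|x\|\le1$ and $a_r\ge1/4$ everywhere. Since $Z_r(\theta)=\E Q(-\theta\cdot v)$,
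\begin{align}
\label{eq:F}
F(\theta):=-\nabla Z_r(\theta)=\tfrac1{100}(1-|\theta^0|)\,e_0+F_\nu(\theta)\qquad\text{on }\mathcal B .
\end{align}
By \eqref{eq:nu}, for small $\kappa$ its first coordinate has the form
\begin{align}
\label{eq:anchor}
F^0(\theta)=\Gamma(\theta)(1-\theta^0),\qquad \tfrac1{200}\le\Gamma(\theta)\le\tfrac1{50}.
\end{align}

\emph{2. The refit.}
On $\mathcal B$, every point other than the wall points $+e_j/(2r)$ has margin $r\theta\cdot v\le1/2$, where $\psi'=-1$. Let $n_j(t)$ count the labeled points with $v=e_j/(2r)$, and put
\[
K_j(t)=\frac{n_j(t)}{4\lambda},\qquad P(t)=\frac1{2\lambda}\sum_{i\le t}y_ix_i .
\]
For $\theta\in\mathcal B$, the condition $\nabla L_t(\theta)=0$ says exactly that
\begin{align}
\label{eq:foc}
P_j(t)=w_j+K_j(t)\,b(w_j/2)\ \text{ for each piston, and }P(t)\text{ equals }\theta\text{ in all other coordinates.}
\end{align}
For $t\ge\nseed$, the conditional mean of $y_{t+1}x_{t+1}$ is $\eta_tF(\theta_t)$, where $\eta_t=r/a_r(\theta_t)\in[r,4r]$.

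By the Azuma--Hoeffding inequality and a union bound, the following holds with probability at least $1-1/n$. For all $0\le s<t\le n$, each coordinate of $\sum_{s<i\le t}y_ix_i$ and each count $n_j(t)-n_j(s)$ differs from the sum of its conditional means by at most
\begin{align}
\label{eq:azuma}
C\sqrt{(t-s)\log n}\le C\zeta\,(\lambda+t-s).
\end{align}
We work on this event, and the rest of the proof is deterministic.

The mean of $P(\nseed)$ is $\theta_*e_0$. Since $\nseed\le\lambda^{3/2}$, each coordinate of $P(\nseed)$ deviates from its mean by at most $C\lambda^{-1/4}\sqrt{\log n}=o(1)$. So $P(\nseed)$ lies in $\mathcal B$ and solves \eqref{eq:foc}, which gives
\begin{align}
\label{eq:init}
\|\theta_{\nseed}-\theta_*e_0\|_\infty=o(1).
\end{align}
Let $t_1\le n$ be the largest index such that $\theta_{\nseed},\dots,\theta_{t_1}$ all lie in $\mathcal B$. In the next two parts, all indices lie in $[\nseed,t_1]$.

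\emph{3. The extra coordinate.}
Let $E_t=\theta^0_t-1$. By \eqref{eq:anchor} and \eqref{eq:foc}, $E_{t+1}$ equals $(1-\eta_t\Gamma(\theta_t)/(2\lambda))E_t$ plus a noise term. By \eqref{eq:azuma}, the partial sums of the noise over a block of at most $\lceil\lambda\rceil$ steps are $O(\zeta)$. By summation by parts, the noise within such a block changes $E_t$ by $O(\zeta)$. Each full block contracts by a constant factor, so
\[
E_t=\pi_tE_{\nseed}+O(\zeta),\qquad 0\le\pi_t\le e^{-c(t-\nseed)/\lambda}.
\]
It follows that
\begin{align}
\label{eq:E}
\theta_*-o(1)\le\theta^0_t\le1+o(1),\qquad \sum_{s\le i<t}|E_i|\le C\lambda+C\zeta(t-s).
\end{align}

\emph{4. The iterates form a run.}
Assign to iterate $t$ the time
\[
\tau(t)=\sum_{\nseed\le i<t}\frac{\kappa\eta_i}{2\lambda N},
\]
and hold all quantities constant between consecutive times. Then $\tend=\tau(t_1)\le n\le2^{N/2-7}$. Condition (R1) follows from \eqref{eq:init}.

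For (R2), combine \eqref{eq:nu}, \eqref{eq:F}, \eqref{eq:azuma} and \eqref{eq:E}. In each coordinate of $\xi$,
\[
\Big|P(t)-P(s)+\int_{\tau(s)}^{\tau(t)}\partial V\,d\tau\Big|\le C\kappa+C\zeta+C\zeta\,\frac{t-s}\lambda\le C\kappa+C\zeta+\frac{C\zeta N}\kappa\,(\tau(t)-\tau(s)).
\]
Endpoints that are not of the form $\tau(t)$ add $O(1/\lambda)$, since $\kappa\|\nabla V\|/N\le C$. By \eqref{eq:foc}, this gives (R2) when $\kappa$ is small and $n$ is large.

For (R3), if $|w_j|\le4\rho\le r$, then the wall point $e_j/(2r)$ is accepted with probability at least $1/2$. So it is the next labeled point with probability at least $1/50$. A time interval with $|I|\ge0.1$ contains at least $c\lambda N|I|/\kappa\ge\lambda$ labels. By \eqref{eq:azuma}, $K_j$ increases by at least $cN|I|/\kappa$ over it. For small $\kappa$, this exceeds $A|I|(\log n)/2=A|I|/(ub_u)$.

\emph{5. Conclusion.}
Lemma \ref{l:run} now applies. Its bounds on $w$ and $z$, together with \eqref{eq:E}, place $\theta_{t_1}$ at distance at least $0.05$ from the complement of $\mathcal B$. By strong convexity, one refit moves the parameters by at most $C/\lambda$. Hence $t_1=n$, and $\|\theta_t\|_\infty\le3$ for all $t$.

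Finally, \eqref{eq:anchor} gives $|E_t|\le200\|F(\theta_t)\|$. By \eqref{eq:nu} and \eqref{eq:F}, at every iterate
\[
\frac\kappa N\|\nabla V\|\le\|F(\theta_t)\|+C|E_t|\le C\|\nabla Z_r(\theta_t)\| .
\]
Lemma \ref{l:run} gives $\|\nabla V\|\ge c/u$. Since $\kappa$ is a constant, $\|\nabla Z_r(\theta_t)\|\ge c/(Nu)\ge c\,\epsilon_n$ for every $t\in[\nseed,n]$. \qed

\end{document}
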